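# Deterministic Top-k Pools Its Bandwidth: DeMo Beats the d/k Slowdown under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for top-$k$ sparsification with error feedback contain a slowdown by the compression ratio $d/k$, however many workers take part. This is unavoidable for analyses that use only the contraction property of top-$k$. We show that Decoupled Momentum Optimization (DeMo) escapes the slowdown when each worker's gradient is dominated by isotropic Gaussian noise. With one buffer per worker, deterministic selection and a fixed shared basis, its rate on smooth nonconvex losses is governed by the pooled bandwidth $Nk/d$ of the $N$ workers. The gain is up to a factor $N$. The bound is non-asymptotic and holds for every $N$. It covers the linear update in any orthonormal basis and the plain sign update in the Walsh–Hadamard basis. For reducing the gradient by a constant factor, the linear update is optimal up to logarithms among all protocols that send the same number of bits.

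## 1 Introduction

Data-parallel training is often limited by the network. DeMo (Peng et al., 2024) lets each worker keep its own momentum buffer, send the $k$ largest of every $d$ transform coefficients, and subtract what it sent. On 64 GPUs it trains language models with $k=2$ and $d=4096$.

Existing theory does not account for this. The bound of Peng et al. has a term of order $N^{-1/2}$ that does not decay with time, and their rate needs a momentum coefficient tending to zero. General error-feedback theory removes the floor but is pessimistic in another way. Write $\delta=k/d$, and let $L$, $\Delta$ and $\sigma^2$ be the smoothness, the initial gap and the noise variance. The best number of steps obtainable from the contraction property alone is

$$\tilde\Theta\Big(\frac{L\Delta}{\varepsilon^2}\Big(\frac{\sigma^2}{N\varepsilon^2}+\frac1\delta\Big)\Big)\tag{1}$$

(Huang et al., 2022). Adding workers does nothing for the term $1/\delta$. The known remedy is to replace top-$k$ by independent unbiased compressors, whose errors average out.

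We prove that, under Gaussian noise, DeMo achieves this averaging with no such replacement. Momentum subtraction resets a transmitted coefficient to zero. Every message is therefore the endpoint of an excursion whose sign has not yet influenced the model. Reflecting these excursions shows that the transmitted signs are conditionally independent, each with an explicit tilt toward the gradient. Exchanging two coefficients when their magnitudes meet shows that the transmitted indices are nearly uniform. Neither operation changes an earlier message, so both apply along the true trajectory.

Our contributions are:

- We replace $1/\delta$ in (1) by terms that depend on $\delta$ only through $N\delta$ (Theorem 1 and Corollary 1).
- We obtain the same rate for $Nk\le d$ when a plain sign is applied after the inverse Walsh–Hadamard transform. No buffer corrects the error made by this sign.
- We show that every term of the rate is necessary for a constant-factor reduction of the gradient, and that the speedup disappears without noise (Proposition 1).

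Section 2 gives the algorithm and the main theorem, and Section 3 gives the lower bounds. Sections 4 and 5 cover earlier work and limitations. Proofs are in the appendix.

## 2 Decoupled Momentum in a Fixed Basis

**Problem setting.** $N$ workers minimize the same function $f:\mathbb R^D\to\mathbb R$ from a point $x_0$ with $f(x_0)-\inf f\le\Delta$. The coordinates are split into chunks of size $d$. The transform $U$ is a fixed orthogonal matrix that acts on each chunk separately. Norms are Euclidean unless marked.

### 2.1 Algorithm

We study Algorithm 1 of Peng et al. without weight decay, written in transform coordinates. Worker $i$ starts from $e_0^i=0$ and computes a stochastic gradient $G^i_t$ at $x_{t-1}$. Then

$$m_t^i=\beta e_{t-1}^i+UG_t^i,\qquad q_t^i=\operatorname{Top}_k(m_t^i),\qquad e_t^i=m_t^i-q_t^i,$$

$$y_t=\frac1N\sum_{i=1}^NU^\top q_t^i,\qquad x_t=x_{t-1}-\eta\,\phi(y_t).\tag{2}$$

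Here $\operatorname{Top}_k$ keeps the $k$ entries of largest magnitude in each chunk. We call $\ell=1/(1-\beta)$ the momentum horizon. There are two variants.

**Linear update.** Here $\phi(y)=y$ and $U$ is arbitrary, for example the discrete cosine transform (DCT). We put $\chi=1$.

**Sign update.** Here $\phi(y)=\operatorname{sign}(y)$, with $\operatorname{sign}(0)=0$, and every block of $U$ has entries $\pm d^{-1/2}$. The separable Walsh–Hadamard transform is an example. We put $\chi=1+N\delta$, so $\chi\le2$ when $Nk\le d$.

### 2.2 Theoretical Analysis

**Assumption 1 (Smoothness).** $\nabla f$ is $L$-Lipschitz.

**Assumption 2 (Gaussian noise).** $G_t^i=\nabla f(x_{t-1})+\sigma D^{-1/2}\xi_t^i$, where the $\xi_t^i\sim\mathcal N(0,I_D)$ are independent.

**Assumption 3 (Bounded coefficients).** $\|U\nabla f(x)\|_\infty\le G/\sqrt D$ for all $x$. For the sign update, also $\|\nabla f(x)\|_\infty\le G/\sqrt D$.

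When the gradient is spread evenly over its coefficients, $G$ is comparable to the largest gradient norm. For the linear update, the choice of transform enters the rate only through $G$.

**Theorem 1 (Convergence of DeMo).** There are universal constants $c,C>0$ with the following property. Let Assumptions 1–3 hold, put $\lambda=\log(3DNT)$, and suppose that

$$1\le\ell\le\frac{c}{\lambda^6}\min\Big\{\frac1\delta,\ \frac{\sigma^2}{\chi G^2}\Big\}.\tag{3}$$

Then both variants of (2), with the constant step size given in Appendix A.2, satisfy

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2\le C\left(\lambda^5\,\frac{\ell L\Delta}{T}+\lambda\sqrt{\frac{L\Delta\,\sigma^2}{N\delta\ell\,T}}+\frac{\sigma^2}{DNT}\right).\tag{4}$$

The same bound holds if workers transmit only the indices and signs of the selected entries, and still set those entries to zero.

A horizon $\ell$ thus costs a delay of order $\ell$ and divides the variance by $\ell$. Balancing the two gives the following.

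**Corollary 1 (Pooled bandwidth).** Let $\varepsilon^2\le L\Delta$ and $\delta\le c\lambda^{-6}$. If $\sigma^2\ge\lambda^6\chi G^2/c$, then for suitable $\beta$ and $\eta$ the left side of (4) is at most $\varepsilon^2$ after

$$T=\tilde O\left(\frac{L\Delta}{\varepsilon^2}\Big(1+\frac{\sigma^2}{N\varepsilon^2}+\frac{\sigma}{\varepsilon\sqrt{N\delta}}+\frac{\chi G^2}{N\delta\,\varepsilon^2}\Big)\right)\tag{5}$$

steps. For smaller $\sigma$, (5) holds if each worker adds independent Gaussian noise to reach the variance $\lambda^6\chi G^2/c$.

For example, suppose that $\sigma$, $G$ and $\varepsilon$ agree up to logarithms and that $N\le 1/\delta$. Then (1) is of order $L\Delta/(\delta\varepsilon^2)$, and (5) is smaller by a factor $N$, up to logarithms.

## 3 Lower Bounds

Consider any protocol with $T$ rounds. In each round, every worker queries one stochastic gradient at a point of its choice and broadcasts $B$ bits. Local memory and computation are unlimited. The output $\hat x$ is computed from the broadcasts.

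**Proposition 1.** For all $L,\varepsilon,\sigma>0$ and every $U$, there is a family of convex losses with the following properties. Each loss satisfies Assumptions 1–3 for the linear update, with $G\le14\varepsilon$ and $L\Delta\le10\varepsilon^2$.

**(a)** Any protocol with $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$ on the whole family has

$$T=\Omega\Big(\frac{\sigma^2}{N\varepsilon^2}+\frac\sigma\varepsilon\sqrt{\frac D{NB}}+\frac D{NB}\Big).$$

**(b)** With exact gradients and no added noise, the linear update needs at least $1/(2\delta)$ steps to reach $\|\nabla f\|\le\varepsilon$ on one of these losses, for all $N$, $\beta$ and $\eta$.

Indices and signs cost $B=\delta D(1+\lceil\log_2d\rceil)$ bits per step. So on this class, (a) matches (5) term by term up to logarithms. Part (b) shows that the noise is what produces the speedup.

## 4 Related Works

**Error feedback** was analyzed through the contraction property by Stich et al. (2018) and Karimireddy et al. (2019), and combined with momentum by Fatkhullin et al. (2023). Huang et al. (2022) proved the matching bounds (1). Their lower bound ranges over worst-case compressors, noise and local losses, so it does not conflict with Theorem 1.

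**Analyses specific to top-$k$** use further structure. Shi et al. (2019) improve the contraction constant for bell-shaped gradients. Richtárik et al. (2023) obtain gains when features are rare across workers. Park and Lee (2023) study majority votes over top-$k$ signs in the parameter basis. We know of no earlier proof that deterministic top-$k$ with a shared basis and a feedback buffer pools bandwidth on dense gradients.

**Independent unbiased compressors** are known to pool bandwidth (Murata and Suzuki, 2019; Tyurin and Richtárik, 2023). The closest rate is that of Iosub and Levy (2026), who compress a variance-reduced momentum on convex problems. Their bound has four terms analogous to those of (5). What is new here is that such a rate holds for a biased deterministic compressor shared by all workers, even when a sign follows it.

**Tools.** Chen et al. (2020) used added noise to reduce the bias of sign and median aggregation. Our two path transformations adapt the reflection principle and the path switching of Karlin and McGregor (1959). Proposition 1(a) is a direct reduction to the estimation bound of Barnes et al. (2020).

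## 5 Discussions and Limitations

The main restriction is Assumption 2. The proof uses the symmetry of the noise under sign changes and exchanges of coefficients. It does not cover correlated or skewed noise, or workers with different losses.

We did not optimize the logarithms, and (3) is not met numerically at $d=4096$. For fixed $\delta$ and $\sigma/G$, condition (3) also bounds $\log T$.

The sign update is analyzed only for Hadamard bases. The sign with the DCT, the Muon update and partial subtraction are not covered. The lower bound is proved only when $L\Delta$ and $G^2$ are of order $\varepsilon^2$, and it counts only uploaded bits.

## 6 Conclusion

When Gaussian noise dominates each worker's gradient, DeMo's decoupled buffers select nearly uniform indices and send conditionally independent signs. The cost of compression is then set by the total number $Nk$ of coefficients sent per chunk.

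## References

- L. P. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020. arXiv:1902.02890.
- X. Chen, T. Chen, H. Sun, Z. S. Wu, M. Hong. Distributed training with heterogeneous data: bridging median- and mean-based algorithms. *NeurIPS*, 2020.
- I. Fatkhullin, A. Tyurin, P. Richtárik. Momentum provably improves error feedback! *NeurIPS*, 2023.
- X. Huang, Y. Chen, W. Yin, K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. arXiv:2206.03665, 2022.
- R. Iosub, K. Y. Levy. Do compress, feel uncompressed: aggressive communication compression via double momentum. arXiv:2612.32490, 2026.
- S. P. Karimireddy, Q. Rebjock, S. U. Stich, M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019.
- S. Karlin, J. McGregor. Coincidence probabilities. *Pacific J. Math.*, 1959.
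- T. Murata, T. Suzuki. Accelerated sparsified SGD with error feedback. arXiv:1905.12224, 2019.
- C. Park, N. Lee. Sparse-SignSGD with majority vote for communication-efficient distributed learning. arXiv:2302.07475, 2023.
- B. Peng, L. Chen, B. Su, J. Quesnelle, D. P. Kingma, Q. Liu. DeMo: Decoupled Momentum Optimization. arXiv:2411.19870, 2024.
- P. Richtárik, E. Gasanov, K. Burlachenko. Error feedback shines when features are rare. arXiv:2305.15264, 2023.
- S. Shi, X. Chu, K. C. Cheung, S. See. Understanding top-k sparsification in distributed deep learning. arXiv:1911.08772, 2019.
- S. U. Stich, J.-B. Cordonnier, M. Jaggi. Sparsified SGD with memory. arXiv:1809.07599, 2018.
- A. Tyurin, P. Richtárik. DASHA: distributed nonconvex optimization with communication compression and optimal oracle complexity. *ICLR*, 2023.

## Appendix A. Convergence Analysis

### A.1 Preliminaries

**Notations.** Dividing $f$ by $\sigma/\sqrt D$, we may assume that each noise coordinate has variance one. Put

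$$g_t=U\nabla f(x_{t-1}),\qquad\gamma=G/\sigma,\qquad a=\delta\ell,$$

so that $\|g_t\|_\infty\le\gamma$. Write the update as $x_t=x_{t-1}-\frac h{La}v_t$. Here $v_t=y_t$ for the linear update and $v_t=\sqrt{a/N}\operatorname{sign}(y_t)$ for the sign update.

For a large constant $C_0$, set

$$w=\lceil C_0\ell\lambda\rceil,\qquad A=C_0\sqrt{w\lambda},\qquad\zeta=\gamma A+\sqrt{\delta w}.$$

We fix $C_0$ first and take $c$ in (3) small afterwards. The constants $C,c_1,c_2,\dots$ and those implied by $\lesssim$ do not depend on $c$. We have $A^2\asymp\lambda^2\ell$, and (3) gives

$$\zeta\lambda^2\lesssim\sqrt c,\qquad\gamma^2\lambda^6\ell\chi\le c,\qquad d\ge\lambda^6/c,\qquad \ell\le D.\tag{6}$$

We write $\mathrm{negl}$ for a *negligible* quantity, meaning $O(e^{-K\lambda})$, where $K$ can be made as large as needed by the choice of $C_0$ and $c$. Every random variable that we integrate has fourth moment $e^{O(\lambda)}$. By Hölder's inequality, events of negligible probability therefore contribute negligibly.

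Let $\mathcal H_t$ be the $\sigma$-field generated by all $q_s^i$ with $s<t$. It determines $g_1,\dots,g_t$. For a step $t$, put $t_0=\max\{0,t-2w\}$, $W=\{t_0+1,\dots,t\}$ and $\bar g=g_{t_0+1}$. Define vectors $V,\tilde V\ge0$ and a number $\Omega_t$ by

$$V_j^2=\frac1{2w}\sum_{s\in W}g_{s,j}^2,\qquad\tilde V_j^2=\frac1{2w}\sum_{s\in W}(g_{s,j}-\bar g_j)^2,\qquad\Omega_t=\max_{s\in W}\mathbb E\|g_s-\bar g\|^2 .$$

**Continuous time.** Let $g(u)=g_{\lceil u\rceil}$. We realize the transformed stochastic gradients as the unit increments of

$$Z_j^i(u)=\int_0^ug_j+B_j^i(u),$$

where the $B_j^i$ are independent Brownian motions. Interpolate the buffers by

$$m^i(u)=\beta e_{s-1}^i+Z^i(u)-Z^i(s-1),\qquad u\in[s-1,s).$$

Then $m_s^i=m^i(s-)$. At an integer time, a coordinate that is sent jumps to zero, and every other coordinate is multiplied by $\beta$.

Buffers, messages and gradients are deterministic nonanticipating functions of $Z$. By Girsanov's theorem, the law of $Z$ on $[0,t]$ has density

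$$R=\exp\Big(\sum_{i,j}\int_0^tg_j\,dZ_j^i-\frac N2\int_0^t\|g\|^2\Big)\tag{7}$$

with respect to Wiener measure $\mathbb W$. Ties in $\operatorname{Top}_k$ have probability zero.

### A.2 Proof of Theorem 1 and Corollary 1

The theorem follows from three estimates, which we prove in Appendix A.4.

**Lemma 1 (One-step estimates).** For every $t\le T$,

**(i)** $\mathbb E\|\mathbb E[v_t\mid\mathcal H_t]\|^2\lesssim\lambda^4a^2\,\mathbb E\|V\|^2+\mathrm{negl}$,

**(ii)** $\mathbb E\|v_t\|^2\lesssim\lambda^4a^2\,\mathbb E\|V\|^2+\lambda^2aD/N$.

If $t\ge2w$, then also

**(iii)** $\mathbb E\langle\nabla f(x_{t-1}),v_t\rangle\ge c_1a\,\mathbb E\|\bar g\|^2-C\lambda^4a\,\Omega_t-\mathrm{negl}$.

*Proof of Theorem 1.* Let $\Gamma=\sum_{t\le T}\mathbb E\|g_t\|^2$ and $\nu=D/(Na)$. The quantities $\mathbb E\|V\|^2$ sum over $t$ to at most $\Gamma$.

**Bounding the change of the gradient.** Split each $v_s$ into $\mathbb E[v_s\mid\mathcal H_s]$ and a martingale difference. Smoothness gives

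$$\Omega_t\le\frac{h^2}{a^2}\sum_{s\in W}\Big(4w\,\mathbb E\|\mathbb E[v_s\mid\mathcal H_s]\|^2+2\,\mathbb E\|v_s\|^2\Big).$$

Each step lies in at most $2w$ windows. Hence (i) and (ii) give

$$\sum_t\Omega_t\lesssim h^2\big(\lambda^4w^2\Gamma+\lambda^2w\nu T\big).\tag{8}$$

**Bounding the progress.** For $t\ge2w$, use (iii) and $\mathbb E\|\bar g\|^2\ge\frac12\mathbb E\|g_t\|^2-\Omega_t$.

For $t<2w$ we have $\bar g=g_1$ and $\|g_1\|^2\le2L\Delta$. So both $\mathbb E\|g_t\|^2$ and $\mathbb E\|V\|^2$ are $O(L\Delta+\Omega_t)$. By (i) and Cauchy–Schwarz, the expected inner product at such a step is at least $-C\lambda^2a(L\Delta+\Omega_t)-\mathrm{negl}$. Summing over all steps,

$$\frac1a\sum_t\mathbb E\langle\nabla f(x_{t-1}),v_t\rangle\ge\frac{c_1}2\Gamma-C\lambda^4\sum_t\Omega_t-C\lambda^2wL\Delta-\mathrm{negl}.$$

By the descent lemma and (ii), the left side is at most $L\Delta/h+Ch(\lambda^4\Gamma+\lambda^2\nu T)$.

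**Choosing the step.** Insert (8) and suppose $h\le c_2/(\lambda^4w)$ with $c_2$ small. All error terms containing $\Gamma$ are then absorbed, and

$$\frac\Gamma T\lesssim\frac{L\Delta}{hT}+\lambda^2h\nu+\mathrm{negl}.$$

Take

$$h=\min\Big\{\frac{c_2}{\lambda^4w},\ \sqrt{\frac{L\Delta}{\lambda^2\nu T}}\Big\}.$$

In the original units, $\nu=\sigma^2/(N\delta\ell)$ and the negligible term is $O(\sigma^2/(DNT))$. This proves (4). The step size is $\eta=h/(L\delta\ell)$ for the linear update and $\eta=h\sigma/(L\sqrt{ND\delta\ell})$ for the sign update. Messages made of indices and signs are treated at the end of Appendix A.4. ∎

*Proof of Corollary 1.* By (4), it suffices to take

$$T=\tilde O\Big(\frac{L\Delta}{\varepsilon^2}\Big(\ell+\frac{\sigma^2}{N\delta\ell\varepsilon^2}\Big)\Big).$$

Let $\ell$ be the point of the interval (3) closest to $\sigma/(\varepsilon\sqrt{N\delta})$. If $\ell$ is not the upper endpoint, the bracket is $O(1+\sigma/(\varepsilon\sqrt{N\delta}))$. At the upper endpoint, its second term is $\tilde O(\sigma^2/(N\varepsilon^2)+\chi G^2/(N\delta\varepsilon^2))$. This gives (5). With added noise the variance is $\tilde O(\chi G^2)$, and the two middle terms of (5) are dominated by the other two. ∎

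### A.3 Signs and Indices of the Messages

Fix a step $t$ and put $\ell_t=\min\{\ell,t\}$.

**Lemma 2 (Typical paths).** Outside an event of negligible probability, the following hold for all $i$ and $j$.

**(a)** $m_j^i$ has a zero in every interval $[s,s+w)\subset[0,t)$ with $s$ an integer.

**(b)** For all $u\in[t_0,t]$,

$$|Z_j^i(t)-Z_j^i(u)|\le A\sqrt{\tfrac{t-t_0}{2w}},$$

$$\Big|\int_u^tg_j\,dZ_j^i\Big|\le AV_j+\mathrm{negl},\qquad\Big|\int_u^t(g_j-\bar g_j)\,dZ_j^i\Big|\le A\tilde V_j+\mathrm{negl}.$$

**(c)** Every entry sent at step $t$ has magnitude at least $c_3\sqrt{\ell_t}$.

*Proof.* (a) The claim is trivial for $\beta=0$. Otherwise, first remove the drift of $Z_j^i$ on $[s,s+w)$. Until its first zero in this interval, the coordinate is not sent. Up to that zero, $\beta^{-\lfloor u-s\rfloor}m_j^i(u)$ is a time-changed Brownian motion started at $m_j^i(s)$, whose clock would reach at least $\beta^{-2(w-1)}$ by time $s+w$.

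The probability of having no zero is therefore at most $\beta^{w-1}\mathbb E|m_j^i(s)|\le2Te^{-(w-1)/\ell}$. Restoring the drift multiplies the measure by a density with second moment at most $e^{\gamma^2w}\le2$. Cauchy–Schwarz and a union bound give (a).

(b) Let $\psi$ be one of the bounded adapted integrands $1$, $g_j$ and $g_j-\bar g_j$, and put $Q=\int_{t_0}^t\psi^2$. Apply the exponential martingale inequality on each of $O(\lambda)$ dyadic ranges of $Q$, the lowest of which consists of negligible values. Outside a negligible event,

$$\sup_u\Big|\int_{t_0}^u\psi\,dB_j^i\Big|\le \tfrac18C_0\sqrt{\lambda Q}+\mathrm{negl}.$$

No additive term is needed for $\psi=1$. The drift contributes at most $\gamma\sqrt{2wQ}\le\sqrt Q$. This gives (b).

(c) Let $n=\min\{w,t\}$. A coordinate that is not sent at steps $t-n+1,\dots,t-1$ satisfies

$$m_{t,j}^i=\Big(\beta^{n-1}m_j^i(t-n)+\sum_{s=0}^{n-1}\beta^s(U\xi_{t-s}^i)_j\Big)+\sum_{s=0}^{n-1}\beta^sg_{t-s,j}.$$

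Given the past at time $t-n$, the $d$ bracketed variables of a chunk are independent Gaussians with variance $\gtrsim\ell_t$. For small $c_3$, each has magnitude above $2c_3\sqrt{\ell_t}$ with probability at least $3/4$. By Hoeffding's inequality, at least $d/2$ of them do, except with probability $e^{-d/8}$. This probability is negligible by (6).

The last sum has magnitude at most $\gamma\ell_t\le c_3\sqrt{\ell_t}$. At most $kw\le d/4$ coordinates were sent during these steps. So at least $d/4\ge k$ coordinates have magnitude at least $c_3\sqrt{\ell_t}$. ∎

From now on we fix one chunk and restrict all vectors to it. Index the $Nk$ entries sent at step $t$ by pairs $r=(\text{worker},\text{rank in magnitude})$. Entry $r$, sent by worker $i$, has index $j_r$, magnitude $z_r$ and sign $S_r$. Let $\rho_r$ be the last zero of $m_{j_r}^i$ before $t$, and define

$$\kappa_r=S_r\big(Z_{j_r}^i(t)-Z_{j_r}^i(\rho_r)\big),\qquad b_r=S_r\int_{\rho_r}^tg_{j_r}\,dZ_{j_r}^i .$$

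After $\rho_r$ the coordinate keeps its sign, and the decay only reduces its magnitude. Hence $\kappa_r\ge z_r$. Outside a negligible event, Lemma 2 gives $\rho_r\ge t_0$ and

$$c_3\sqrt{\ell_t}\le z_r\le\kappa_r\le\min\{A,\,C\lambda\sqrt{\ell_t}\},\tag{9}$$

$$|b_r|\le AV_{j_r}+\mathrm{negl}\le\tfrac12,\qquad|b_r-\kappa_r\bar g_{j_r}|\le A\tilde V_{j_r}+\mathrm{negl}.\tag{10}$$

**Lemma 3 (Independent signs).** Let $\mathcal G$ be generated by $\mathcal H_t$ and all $(j_r,z_r,\kappa_r,b_r)$. Given $\mathcal G$, the signs $S_r$ are independent, with means $\tanh b_r$.

*Proof.* Let $F_{ij}$ negate the increments of $Z_j^i$ after the last zero $\rho$ of $m_j^i$ before $t$. We first check that $F_{ij}$ preserves $\mathbb W$.

Reflection at the first zero at or after a fixed time preserves $\mathbb W$, by the strong Markov property. It also preserves all buffer magnitudes, and hence $\rho$. Splitting according to the value of $\lfloor2^n\rho\rfloor$, we see that reflection at the first zero at or after $2^{-n}\lfloor2^n\rho\rfloor$ preserves $\mathbb W$. As $n\to\infty$, the reflected paths converge uniformly to $F_{ij}Z$. So $F_{ij}$ preserves $\mathbb W$.

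The coordinate is not sent at any step in $(\rho,t)$, because sending creates a zero. Therefore $F_{ij}$ changes no message before step $t$, and no gradient $g_s$ with $s\le t$.

Applying these maps to the selected coordinates gives commuting involutions $F_r$ that preserve $\mathbb W$. The map $F_r$ negates $S_r$, and fixes the other signs and all generators of $\mathcal G$. By (7), $R=R'\exp(\sum_rS_rb_r)$, where $R'$ is invariant under every $F_r$. So for bounded $\mathcal G$-measurable $X$ and any sign vector $s$,

$$\mathbb E[X;\,S=s]=2^{-Nk}\,\mathbb E_{\mathbb W}\big[XR'e^{\sum_rs_rb_r}\big].$$

Thus $\mathbb P(S=s\mid\mathcal G)$ is proportional to $\prod_re^{s_rb_r}$. ∎

For an entry $r$ of worker $i$, let $\mathcal O_r$ be generated by $\mathcal H_t$, $z_r$ and $(j_{r'},z_{r'},b_{r'})_{r'\ne r}$. Let $J_r$ be the set of indices that worker $i$ sends neither at steps $t_0+1,\dots,t-1$ nor as an entry $r'\ne r$ at step $t$. The set $J_r$ is $\mathcal O_r$-measurable and omits at most $2kw\le d/2$ indices.

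**Lemma 4 (Nearly uniform indices).** Let $X_1,\dots,X_d$ have fourth moments $e^{O(\lambda)}$.

**(a)** If the $X_j$ are nonnegative and $\mathcal O_r$-measurable, then

$$\mathbb EX_{j_r}\le\frac4d\sum_j\mathbb EX_j+\mathrm{negl}.$$

**(b)** If $t\ge2w$ and the $X_j$ are measurable with respect to $\mathcal O_r$ and $\kappa_r$, then

$$\Big|\mathbb E\Big[X_{j_r}-\frac1{|J_r|}\sum_{j\in J_r}X_j\,;\ j_r\in J_r\Big]\Big|\lesssim\frac\zeta d\sum_j\mathbb E|X_j|+\mathrm{negl}.$$

*Proof.* We drop the superscript $i$.

**The exchange.** Fix $j\ne j'$ and an integer $s\in[t_0,t)$. Let $\tau$ be the first time at or after $s$ with $|m_j|=|m_{j'}|$. Choose $\iota\in\{\pm1\}$ with $m_j(\tau)=\iota m_{j'}(\tau)$, taking $\iota=1$ if both vanish. Let $\Pi$ replace $(dZ_j,dZ_{j'})$ by $(\iota\,dZ_{j'},\iota\,dZ_j)$ after $\tau$.

By the strong Markov property, $\Pi$ is an involution preserving $\mathbb W$. From time $\tau$ on, it exchanges the two buffer coordinates up to sign.

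Let $E_s$ be the event that $\tau<t$ and that neither $j$ nor $j'$ is sent at steps $s+1,\dots,t-1$. This event is $\Pi$-invariant. On it, $\Pi$ changes no message before step $t$, no gradient, and no other buffer coordinate. So (7) gives, on $E_s$,

$$\frac{R\circ\Pi}R=\exp\int_\tau^t(g_j-\iota g_{j'})(\iota\,dZ_{j'}-dZ_j).$$

The exponent has drift and quadratic variation $O(\gamma^2w)$. The ratio therefore has bounded second moment, and it equals $1+O(\zeta)$ outside a negligible event.

Within $E_s$, the map $\Pi$ exchanges the events

$$\mathcal A=\{j_r=j,\ j'\text{ is not sent at }t\},\qquad\mathcal A'=\{j_r=j',\ j\text{ is not sent at }t\}.$$

On these events it fixes the generators of $\mathcal O_r$. Hence, for $\mathcal O_r$-measurable $X$,

$$\big|\mathbb E[X;E_s\cap\mathcal A]-\mathbb E[X;E_s\cap\mathcal A']\big|\lesssim\zeta\,\mathbb E[|X|;E_s\cap\mathcal A']+\mathrm{negl}.\tag{11}$$

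**Proof of (a).** Let $s(j)$ be the last step in $(t_0,t)$ at which $j$ is sent, or $t_0$ if there is none. It is $\mathcal H_t$-measurable. Outside a negligible event, $m_j$ has a zero in $[s(j),t)$. This zero comes from the reset, from the initial condition, or from Lemma 2(a).

Suppose $j_r=j$. At least $d/2$ indices $j'$ are not sent at any step of $W$. For each of them, $|m_j|-|m_{j'}|$ is nonpositive at that zero and positive just before $t$. In between it is continuous, except that it is multiplied by $\beta$ at integer times. It therefore vanishes somewhere, and $E_{s(j)}$ holds.

Apply (11) to $X_j\mathbf 1\{s(j)=s\}$ and sum over $s$ and $j'$. This gives

$$\frac d2\,\mathbb E[X_j;j_r=j]\le2\sum_{j'}\mathbb E[X_j;j_r=j']+\mathrm{negl}\le2\,\mathbb EX_j+\mathrm{negl}.$$

Summing over $j$ proves (a).

**Proof of (b).** Take $s=t_0$ and suppose $j,j'\in J_r$. Outside a negligible event, both coordinates have zeros in $[t_0,t-w)$, so $\tau<t-w$ and $E_{t_0}$ holds. Both also have zeros in $[t-w,t)$. So $\Pi$ moves the whole final excursion from one coordinate to the other, and it fixes $\kappa_r$.

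Thus (11) applies to $X=X_j\mathbf 1\{j,j'\in J_r\}/|J_r|$. Summing over $j$ and $j'$ gives (b), since the terms with $j=j'$ agree on the two sides. ∎

We record two consequences of Lemma 4(a). First, apply it at each step of $W$ with $X_j=\bar g_j^2$, which is known at all these steps. This gives

$$\mathbb E\sum_{j\notin J_r}\bar g_j^2\le8\delta w\,\mathbb E\|\bar g\|^2+\mathrm{negl}.\tag{12}$$

Second, let $n_j=\#\{r:j_r=j\}$. Expand $n_j^2$ over pairs of entries and apply the lemma once or twice to each term. This gives $\mathbb E[V_j^2n_j^2]\lesssim N\delta(1+N\delta)\,\mathbb EV_j^2+\mathrm{negl}$. Define $\mu\in\mathbb R^d$ by $\mu_j=\sum_{r:j_r=j}z_r\tanh b_r$. By (9) and (10),

$$\mathbb E\|\mu\|^2\lesssim A^4N\delta(1+N\delta)\,\mathbb E\|V\|^2+\mathrm{negl}.\tag{13}$$

### A.4 Proof of Lemma 1

We prove the estimates for one chunk and then sum over chunks. Write $v=v_t$, and let $U_j$ be row $j$ of $U$, viewed as a column vector.

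**An exact formula for the mean.** Given $\mathcal G$, the update $v$ is an odd function of the signs. For $\theta\in[0,1]$, let $\mathbb E_\theta$ average over independent signs with means $\theta\tanh b_r$. Then $\mathbb E_0v=0$, and $\mathbb E_1v=\mathbb E[v\mid\mathcal G]$ by Lemma 3. Differentiating in $\theta$ gives

$$\mathbb E[v\mid\mathcal G]=\int_0^1\sum_r\tanh(b_r)\,\Lambda_rU_{j_r}\,d\theta,\qquad\Lambda_rU_{j_r}=\tfrac12\mathbb E_\theta\big[v|_{S_r=1}-v|_{S_r=-1}\big].\tag{14}$$

For the linear update, this holds with $\Lambda_r=(z_r/N)I$.

For the sign update, put $Y_n=\sqrt d\sum_rS_rz_rU_{j_rn}$, and let $Y_n^{(r)}$ be this sum without term $r$. Since $\sqrt d\,U_{jn}=\pm1$, formula (14) holds with

$$\Lambda_r=\sqrt{k\ell/N}\,\operatorname{diag}(\pi_{r,n})_n,\qquad\pi_{r,n}=\tfrac12\mathbb E_\theta\big[\operatorname{sign}(Y_n^{(r)}+z_r)-\operatorname{sign}(Y_n^{(r)}-z_r)\big].$$

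We have $0\le\pi_{r,n}\le\mathbb P_\theta(|Y_n^{(r)}|\le z_r)$. By (9), (10) and the Berry–Esseen theorem, this probability is $O(\lambda/\sqrt{Nk})$. For $Nk=1$ that bound is trivial.

In both cases $\Lambda_r$ is diagonal, nonnegative and $\mathcal O_r$-measurable, and $\|\Lambda_r\|\lesssim A/N$ outside a negligible event. Let $X,p\in\mathbb R^d$ be $\mathcal O_r$-measurable. Lemma 4(a), Cauchy–Schwarz and the orthogonality of $U$ give

$$A\,\mathbb E\big|X_{j_r}\langle p,\Lambda_rU_{j_r}\rangle\big|\lesssim\frac{\lambda^2a}{Nk}\,\mathbb E\|X\|\|p\|+\mathrm{negl},\tag{15}$$

because $A^2/(Nd)\asymp\lambda^2a/(Nk)$.

**Proof of (i).** Take $p=\mathbb E[v\mid\mathcal H_t]$ and $X=V$. By (10), (14) and (15),

$$\mathbb E\|p\|^2=\mathbb E\langle p,v\rangle\lesssim\lambda^2a\,\mathbb E\|V\|\|p\|+\mathrm{negl}.$$

Young's inequality gives (i).

**Proof of (ii).** For the sign update, $\|v\|^2\le ad/N$. For the linear update, Lemma 3 gives

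$$\mathbb E[\|v\|^2\mid\mathcal G]\le N^{-2}\Big(\sum_rz_r^2+\|\mu\|^2\Big).$$

Now use $z_r\le A$, the bound (13), and $A^2\|V\|^2\le A^2\gamma^2d\le d$.

**Proof of (iii): freezing the gradient.** Let $\bar p=U^\top\bar g$. By (9) and (10), outside a negligible event,

$$|\tanh b_r-\kappa_r\bar g_{j_r}|\le A\tilde V_{j_r}+\zeta^2A|\bar g_{j_r}|+\mathrm{negl}.$$

Insert (14) into $\mathbb E\langle U^\top g_t,v\rangle$. Replace $U^\top g_t$ by $\bar p$, and then $\tanh b_r$ by $\kappa_r\bar g_{j_r}$. By (15), the total error is at most

$$C\lambda^2a\,\mathbb E\big[\|V\|\|g_t-\bar g\|+\|\tilde V\|\|\bar g\|+\zeta\|\bar g\|^2\big]+\mathrm{negl}.\tag{16}$$

What remains is the integral over $\theta$ of

$$I_\theta=\sum_r\mathbb E\,X^r_{j_r},\qquad X_j^r=\kappa_r\,\bar g_j\,(U\Lambda_r\bar p)_j .$$

**Averaging the index.** We make four changes to $I_\theta$. Each lowers it by at most $C\zeta\lambda^2a\,\mathbb E\|\bar g\|^2+\mathrm{negl}$ or raises it by at most this amount.

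1. Insert the indicator of $\{j_r\in J_r\}$. The error is bounded by (15) with $X=\bar g\mathbf 1_{J_r^c}$, together with (12).
2. Replace $X_{j_r}^r$ by $|J_r|^{-1}\sum_{j\in J_r}X_j^r$, using Lemma 4(b).
3. Extend this sum to all $j$, using Cauchy–Schwarz and (12). The full sum is $\kappa_r\,\bar p^\top\Lambda_r\bar p\ge0$.
4. Remove the indicator. Lemma 4(a) gives $\mathbb E[\|\bar g\|^2;j_r\notin J_r]\le8\delta w\,\mathbb E\|\bar g\|^2+\mathrm{negl}$.

Since $|J_r|\le d$ and $\kappa_r\ge z_r$, we obtain

$$I_\theta\ge\frac1d\,\mathbb E\Big[\bar p^\top\Big(\sum_rz_r\Lambda_r\Big)\bar p\Big]-C\zeta\lambda^2a\,\mathbb E\|\bar g\|^2-\mathrm{negl}.\tag{17}$$

**The main term for the linear update.** As $t\ge2w$, we have $\ell_t=\ell$. By (9), $\sum_rz_r\Lambda_r\succeq c_3^2k\ell\,I$. So the first term of (17) is at least $c_3^2a\,\mathbb E\|\bar g\|^2-\mathrm{negl}$.

**The main term for the sign update.** Let $\bar Y_n=\mathbb E_\theta Y_n=\theta\sqrt d\,(U^\top\mu)_n$. Independence of the signs gives

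$$\sum_rz_r\pi_{r,n}\ge\sum_rz_r(1-\theta^2\tanh^2b_r)\,\pi_{r,n}=\operatorname{Cov}_\theta(Y_n,\operatorname{sign}Y_n)\ge\mathbb E_\theta|Y_n-\bar Y_n|-2|\bar Y_n| .$$

The signs have means at most $1/2$ in magnitude. So $Y_n-\bar Y_n$ has second moment $\asymp\sum_rz_r^2$ and fourth moment $\lesssim(\sum_rz_r^2)^2$. Hölder's inequality and (9) give $\mathbb E_\theta|Y_n-\bar Y_n|\ge c_4\sqrt{Nk\ell}$.

Call $n$ *saturated* if $|\bar Y_n|>\frac{c_4}4\sqrt{Nk\ell}$. For every other $n$, the $n$-th diagonal entry of $\sum_rz_r\Lambda_r$ is at least $c_4k\ell/2$. By (13), the expected number of saturated coordinates is

$$\lesssim\frac{d\,\mathbb E\|\mu\|^2}{Nk\ell}\lesssim\lambda^4\ell\chi\,\mathbb E\|V\|^2+\mathrm{negl}.$$

Assumption 3 gives $\bar p_n^2\le\gamma^2$. By (6), the first term of (17) is therefore at least

$$\tfrac{c_4}2\,a\,\mathbb E\|\bar g\|^2-Cc\,a\,\mathbb E\|V\|^2-\mathrm{negl}.$$

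**Combining the bounds.** We have $\|V\|\le\|\bar g\|+\|\tilde V\|$ and $\zeta\lambda^2\lesssim\sqrt c$. Apply Young's inequality to (16) and take $c$ small. For both updates,

$$\mathbb E\langle U^\top g_t,v\rangle\ge c_1a\,\mathbb E\|\bar g\|^2-C\lambda^4a\,\mathbb E\big[\|\tilde V\|^2+\|g_t-\bar g\|^2\big]-\mathrm{negl}.$$

After summing over chunks, the last expectation is at most $2\Omega_t$. This proves (iii).

**Indices and signs only.** Let the receiver give every entry the magnitude $c_3\sqrt\ell$. Lemmas 2–4 are unchanged, since they use only that the gradients are bounded by $\gamma$ and determined by earlier messages. In (13)–(17), replace $z_r$ by $c_3\sqrt\ell$. These magnitudes are equal and at most $A$. For $t\ge2w$ they are also at most $\kappa_r$, outside a negligible event. The proof uses nothing else about them. ∎

## Appendix B. Proof of Proposition 1

Choose $b>0$ with $Db^2=2\pi^2\varepsilon^2$. Let $\psi$ be the Huber function with $\psi(0)=0$ and $\psi'(u)=\max\{-2b,\min\{Lu,2b\}\}$. For $\theta\in[-b,b]^D$, put

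$$f_\theta(x)=\sum_j\psi\big((Ux)_j\big)-\langle\theta,Ux\rangle,\qquad x_0=0 .$$

This loss is convex and $L$-smooth, with $G=3b\sqrt D\le14\varepsilon$ and $L\Delta=Db^2/2\le10\varepsilon^2$. Its gradient satisfies $U\nabla f_\theta(x)=\psi'(Ux)-\theta$.

**(a)** A stochastic gradient at a known point is equivalent to a sample from $\mathcal N(\theta,\sigma^2I/D)$. Moreover, $\hat\theta=\psi'(U\hat x)$ estimates $\theta$ with squared error $\|\nabla f_\theta(\hat x)\|^2$.

Give each worker all its $T$ samples in advance. Their mean has law $\mathcal N(\theta,s^2I)$ with $s^2=\sigma^2/(DT)$. The residuals are independent of the mean and their law does not depend on $\theta$, so they act as private randomness.

We use Theorem 3 of Barnes et al. (2020) for the Gaussian location model. Suppose $N$ nodes each hold one sample from $\mathcal N(\theta,s^2I_D)$ and each write $M$ bits on a shared blackboard, interactively. Then every estimator satisfies

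$$\sup_{\theta\in[-b,b]^D}\mathbb E\|\hat\theta-\theta\|^2\ge\frac{D^2}{CNM/s^2+\pi^2D/b^2}.$$

The van Trees inequality for the uncompressed samples gives the same bound with $D$ in place of $M$. Take $M=BT$. A risk of at most $\varepsilon^2$ then forces

$$CNT\min\{BT/D,\,1\}\ge\frac{\sigma^2}{2\varepsilon^2}.$$

This gives the first two terms.

For the third, draw $\theta$ uniformly from the cube. The broadcasts carry at most $NBT$ bits. Shannon's lower bound on the distortion-rate function gives

$$\mathbb E\|\hat\theta-\theta\|^2\ge\frac{D(2b)^2}{2\pi e}\,4^{-NBT/D}>4\varepsilon^2\cdot4^{-NBT/D}.$$

Hence $NBT\ge D$.

**(b)** Take $\theta=(b,\dots,b)$. With exact gradients, all workers send the same messages. After $t<1/(2\delta)$ steps, more than half of the coordinates of $Ux_t$ are still zero. Therefore $\|\nabla f_\theta(x_t)\|^2\ge Db^2/2>\varepsilon^2$. ∎
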